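# Sharp Convergence Rates for Optimal Null Control of the Cattaneo Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the controls of minimal $L^2$ norm that steer the Cattaneo equation to zero in a fixed time, as the delay time $\tau$ vanishes. For distributed or Dirichlet boundary control of a smooth domain under the geometric control condition, we prove that they converge to the minimal-norm null control of the heat equation with rate $\tau^{1/4}$, and that the optimal costs converge with rate $\tau^{1/2}$. The terminal condition may be imposed on the temperature alone or also on its time derivative. If an exponentially small terminal error is allowed, the same rates hold for distributed control from any open set. We prove this for an abstract class of systems, within which the exponent $1/4$ is optimal for both exact terminal conditions. For scalar controls with one-dimensional eigenvalue asymptotics we compute the leading term of the error. For generic data its order is $\tau^{1/4}$ if only the temperature is prescribed, and $\tau^{1/3}$ if the system is brought to rest.

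## 1. Introduction

In Cattaneo's model [6], the heat flux reacts to the temperature gradient with a delay time $\tau>0$, so that heat travels at the finite speed $\tau^{-1/2}$. Let $A$ denote the negative Dirichlet Laplacian and let $B$ describe the actuator. The controlled temperature solves

$$\tau y_\tau''+y_\tau'+Ay_\tau=Bu\ \text{ in }(0,T),\qquad y_\tau(0)=y_0,\quad y_\tau'(0)=y_1. \tag{1.1}$$

The formal limit for $\tau\to0$ is the heat equation

$$y'+Ay=Bu\ \text{ in }(0,T),\qquad y(0)=y_0. \tag{1.2}$$

One would like to know how much an optimal control changes when one model replaces the other. Blauth, Pinnau, Andres and Totzeck [3] showed that the change is $O(\tau)$ for a tracking problem with fixed positive control cost, compatible data and a bounded set of regular controls. We treat the case in which the target has to be reached:

$$\min\ \|u\|^2_{L^2(0,T;U)}\quad\text{s.t. (1.1) and a terminal condition.} \tag{1.3}$$

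The terminal condition is one of the following, where $K>0$ is fixed and (T3) uses the energy norm.

- **(T1)** $y_\tau(T)=0$ and $y_\tau'(T)=0$.
- **(T2)** $y_\tau(T)=0$.
- **(T3)** $\|y_\tau(T)\|_V^2+\tau\|y_\tau'(T)\|^2\le e^{-2K/\sqrt\tau}$.

We compare the solution $u_\tau^*$ of (1.3) with the solution $u^*$ of

$$\min\ \|u\|^2_{L^2(0,T;U)}\quad\text{s.t. (1.2) and } y(T)=0. \tag{1.4}$$

For distributed control and (T1), it is known that there are uniformly bounded controls which converge to a null control of the heat equation. This is due to López and Zuazua [13] in one dimension, to López, Zhang and Zuazua [12] under a multiplier condition, and to Phung [16] under the geometric control condition of [2]. Bugariu and Micu [4] use this limit to compute heat controls. Castro and Münch [5] obtain expansions of weighted controls in a different singular limit, from beams to waves. For homogenization of the heat equation, optimal null controls are shown to converge in [1], without a rate.

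To our knowledge, no rate was known for (1.3), even on an interval. The difficulty is that (1.4) is severely ill-conditioned. Its Lagrange multiplier need not belong to any Sobolev space, and $u^*$ oscillates rapidly near $T$ [15].

Our main result, Theorem 3.3, is

$$\|u_\tau^*-u^*\|_{L^2}\le C\tau^{1/4},\qquad \big|\|u_\tau^*\|_{L^2}^2-\|u^*\|_{L^2}^2\big|\le C\tau^{1/2}.$$

For (T1) and (T2) we assume that the undamped wave equation is exactly controllable. For (T3) we need only the usual observability estimate for the heat equation. No compatibility condition on the data is required.

The exponent $1/4$ is attained for (T2) by distributed control of a rod, and for (T1) by a rod with two actuators. For a rod with one scalar actuator, or a boundary-controlled ball with radial data, we find the following behaviour for generic data.

| Terminal condition | Error of the control | Error of the cost |
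|---|---|---|
| (T1) | exactly of order $\tau^{1/3}$ | $O(\tau)$ |
| (T2) | exactly of order $\tau^{1/4}$ | exactly of order $\tau^{1/2}$ |

Thus the linear rate of [3] does not survive an exact terminal condition.

Several of our tools are classical. The splitting into slow and fast modes comes from [12, 13]. Lemma 3.1 uses a damped form of Kannai's formula [11], whose role in control theory is developed in [14]. A passage in the opposite direction, from heat solutions to undamped waves, appears in [7]. Section 4 uses the moment method of [8]. The new point is to pass between the two equations in both directions while losing only a factor $1+O(\sqrt\tau)$. This rests on a precise bound for the analytic continuation of the Laplace transform of the optimal heat control (Lemma 2.4).

Section 2 collects the properties of the two control problems. Section 3 proves the rates and Section 4 discusses their sharpness. Section 5 lists open questions. Standard or lengthy proofs are given in the appendices.

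### 1.1. Preliminaries & Notation

Let $H$ and $U$ be real separable Hilbert spaces, complexified when necessary, with norms $\|\cdot\|$. Let $A$ be self-adjoint and positive definite on $H$, with compact resolvent, orthonormal eigenvectors $e_k$ and eigenvalues $0<\mu_1\le\mu_2\le\dots$. We put $V=D(A^{1/2})$ with $\|v\|_V=\|A^{1/2}v\|$, and we assume $B\in\mathcal L(U,V^*)$. The bracket $\langle\cdot,\cdot\rangle$ denotes the scalar product of $H$ and the pairing of $V$ with $V^*$.

We write $\|\cdot\|_I$ and $(\cdot,\cdot)_I$ for the norm and scalar product of $L^2(I;U)$. The Laplace transform is $\hat f(s)=\int_{\mathbb R}e^{-st}f(t)\,dt$, where functions on subintervals are extended by zero. The Hardy space of the right half-plane is $\mathcal H^2$; see [10] for its basic theory. A vector or solution is *finite* if it involves finitely many $e_k$. Statements that are continuous in the data are checked for finite data only.

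**Assumption 1.1.** For all $\phi\in H$, all $t\in(0,T]$ and all solutions of $\varphi''+A\varphi=0$,

$$\|B^*\varphi\|_{(0,1)}\le C\big(\|\varphi(0)\|+\|\varphi'(0)\|_{V^*}\big), \tag{H1}$$

$$\|e^{-tA}\phi\|\le Ce^{C/t}\|B^*e^{-\cdot A}\phi\|_{(0,t)}. \tag{H2}$$

This assumption holds throughout. Where stated, we also assume that for some $L_0>0$

$$\|\varphi(0)\|+\|\varphi'(0)\|_{V^*}\le C\|B^*\varphi\|_{(-L_0,L_0)}. \tag{H3}$$

Conditions (H1) and (H3) together imply (H2) [14].

**Remark 1.2.** Let $\Omega$ be a smooth bounded domain. The following cases are covered.

1. *Distributed control.* Here $H=L^2(\Omega)$, $U=L^2(\omega)$ and $B=1_\omega$. Assumption 1.1 holds for every nonempty open $\omega$ [9], and (H3) holds under the geometric control condition of [2].
2. *Dirichlet control on $\Sigma\subset\partial\Omega$.* Here $H=H^{-1}(\Omega)$, $V=L^2(\Omega)$ and $U=L^2(\Sigma)$. Condition (H1) always holds. Condition (H3) holds under the geometric control condition, and also for $\Sigma=\partial\Omega$ [2, 17].
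3. *A source $\chi(x)u(t)$ on an interval.* If the sine coefficients satisfy $|\chi_k|\asymp k^{-r}$, Parseval's identity gives (H1) and (H3) with $H=D((-\partial_x^2)^{r/2})$.

We normalize the data by $\|y_0\|_V+\|y_1\|\le1$ and always take $\tau$ sufficiently small. Positive constants $c,C$ never depend on $\tau$. In Sections 2 and 3, neither they nor the threshold for $\tau$ depend on the data.

## 2. Well-Posedness and Optimality Conditions

### 2.1. The Cattaneo Equation

By (H1), equation (1.1) is a bounded perturbation of a wave equation with admissible control operator. It therefore has a unique solution with $(y_\tau,y_\tau')\in C([0,T];V\times H)$, which depends continuously on $u$ [17].

We reverse time in controls and adjoint states. An *adjoint state* is a solution on $\mathbb R$ of

$$\tau P''+P'+AP=0,\qquad |P|_t^2:=\|P(t)\|^2+\tau\|P'(t)\|_{V^*}^2<\infty .$$

It satisfies $\frac d{dt}|P|_t^2=-2\|P'\|_{V^*}^2$. The function $\check P(t)=e^{-t/\tau}P(-t)$ is again an adjoint state. For $v=u(T-\cdot)$, integration by parts gives

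$$\langle y_\tau(T)+\tau y_\tau'(T),P(0)\rangle+\tau\langle y_\tau(T),P'(0)\rangle=\ell(P)+(v,B^*P)_{(0,T)}, \tag{2.1}$$

where $\ell(P)=\langle y_0,P(T)+\tau P'(T)\rangle+\tau\langle y_1,P(T)\rangle$.

Let $\Pi$ be the projection onto the modes with $\tau\mu_k\le1/8$. For these modes let $s_k$ be the smaller root of $s-\tau s^2=\mu_k$, and put $Se_k=s_ke_k$. Then $\mu_k\le s_k\le2\mu_k$ and $s_k-\mu_k=\tau s_k^2$. We split

$$P(t)=e^{-tS}a+R(t),\qquad a=a(P):=(1-2\tau S)^{-1}\big((1-\tau S)\Pi P(0)+\tau\Pi P'(0)\big).$$

**Lemma 2.1.** *There is $c_0>0$ such that, with $[P]:=\|e^{-TA/2}a\|+e^{-c_0/\tau}|P|_0$, every adjoint state satisfies*

$$|R|_t\le Ce^{-ct/\tau}|P|_0\quad(t\ge0),\qquad \|B^*P\|_{(0,\infty)}\le C\tau^{-1/2}|P|_0, \tag{2.2}$$

$$\|B^*P-B^*e^{-\cdot A}a\|_{(T,\infty)}+|\ell(P)-\langle y_0,e^{-TA}a\rangle|\le C\tau[P]. \tag{2.3}$$

**Lemma 2.2.** *If (H3) holds, then $|P|_0\le e^{C/\sqrt\tau}\|B^*P\|_{(0,T)}$.*

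Both lemmas are variants of estimates in [12, 16]. They are proved in Appendix A.

Let $\mathcal P$ be the space of all adjoint states in case (T1), and of those with $P(0)=0$ in case (T2). By (2.1), the terminal condition is equivalent to

$$(v,B^*P)_{(0,T)}=-\ell(P)\quad\text{for all }P\in\mathcal P. \tag{2.4}$$

Under (H3), the space $B^*\mathcal P$ is closed in $L^2(0,T;U)$. The Riesz representation theorem then shows that $v_\tau:=u_\tau^*(T-\cdot)$ is the unique solution of (2.4) of the form $B^*P_\tau$ with $P_\tau\in\mathcal P$.

### 2.2. The Heat Equation

Let $\mathcal E$ be the closure in $L^2(0,\infty;U)$ of the functions $f=B^*e^{-\cdot A}\phi$ with finite $\phi$. Condition (H2) and parabolic smoothing give

$$\|e^{-tA}\phi\|_V\le Ce^{C/t}\|f\|_{(0,T)}\quad(0<t\le T),\qquad \|e^{-c_1\sqrt A}\phi\|\le C\|f\|_{(0,T)}. \tag{2.5}$$

The second bound follows from the first by integration, since $\int_0^Te^{-2C/t-2t\mu}dt\ge ce^{-2c_1\sqrt\mu}$.

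Hence every $f\in\mathcal E$ is generated by a formal series $\phi=\sum\phi_ke_k$ that satisfies (2.5). The norms of $L^2(0,T)$ and $L^2(0,\infty)$ are equivalent on $\mathcal E$. As above, $u^*(T-\cdot)$ is the restriction to $(0,T)$ of the unique $w\in\mathcal E$ with

$$(w,B^*e^{-\cdot A}a)_{(0,T)}=-\langle y_0,e^{-TA}a\rangle\quad\text{whenever }B^*e^{-\cdot A}a\in\mathcal E. \tag{2.6}$$

This includes all $a\in H$. From now on $\phi$ is the series that generates $w$, and $p(t)=e^{-tA}\phi$. Thus $w=B^*p$ and $\|w\|_{(0,\infty)}\le C$.

**Remark 2.3.** Suppose that $f\in\mathcal E$ has only finitely many nonzero moments $m_k=(\hat f(\mu_k),B^*e_k)$. Then $f$ satisfies (2.6) for

$$y_0=\int_0^\infty e^{-tA}Bf(T+t)\,dt-\sum_k e^{T\mu_k}m_ke_k .$$

Integration by parts shows that $y_0\in V$. So $f$ is an optimal control, up to normalization of the data.

Let $\mathcal O$ be the set of points at distance at least $\mu_1/4$ from $(-\infty,-\mu_1]$.

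**Lemma 2.4.** *For $f\in\mathcal E$, the transform $\hat f$ extends holomorphically to $\mathbb C\setminus\{-\mu_k\}$, and*

$$\|\hat f(z)\|\le Ce^{C\sqrt{|z|}}\|f\|_{(0,T)}\qquad(z\in\mathcal O). \tag{2.7}$$

*The optimal control satisfies the stronger bound*

$$\|\hat w(z)\|\le\frac C{1+|z|}\exp\Big(c_2\frac{\max(0,-\operatorname{Re}z)}{\sqrt{|z|}}\Big)\qquad(z\in\mathcal O). \tag{2.8}$$

*Moreover, as $\xi\to\pm\infty$,*

$$\xi^2\|\hat w(i\xi)\|^2\to\kappa^2:=\|w(T)\|^2-2\langle y_0,Ap(T)\rangle. \tag{2.9}$$

*Proof.* If $f=B^*e^{-\cdot A}a$, then for every $h>0$

$$\hat f(z)=\int_0^he^{-zt}f(t)\,dt+e^{-zh}B^*(z+A)^{-1}e^{-hA}a .$$

Taking $h=\min(T,|z|^{-1/2})$ and using (2.5) gives (2.7).

By (2.6), the autocorrelation of $w$ is

$$\rho(h):=(w,w(\cdot+h))_{(0,\infty)}=-\langle y_0,p(T+h)\rangle+(w,w(\cdot+h))_{(T,\infty)},\qquad h\ge0 .$$

The right-hand side involves $p$ only on $[T,\infty)$. So $\rho$ is smooth up to $h=0$, and $|\rho|+|\rho'|+|\rho''|\le Ce^{-ch}$. It follows that

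$$\|\hat w(i\xi)\|^2=2\int_0^\infty\rho(h)\cos\xi h\,dh=-\frac2{\xi^2}\Big(\rho'(0)+\int_0^\infty\rho''(h)\cos\xi h\,dh\Big).$$

Since $-2\rho'(0)=\kappa^2$, this proves (2.9), and it proves (2.8) on the imaginary axis.

By (2.7) and the Phragmén–Lindelöf principle, $(1+z)\hat w(z)$ is bounded for $\operatorname{Re}z\ge0$. In the sector $\arg z=\pi/2+\theta$, $0\le\theta\le\pi/4$, we apply the same principle to

$$(1+z)\,\hat w(z)\exp\big(-c_2e^{-3\pi i/4}\sqrt z\big).$$

The exponential has modulus $\exp(-c_2\sqrt{|z|}\sin(\theta/2))$, so for large $c_2$ this function is bounded on both sides of the sector. As $\sin(\theta/2)\le|\operatorname{Re}z|/|z|$, we obtain (2.8) in the sector and, by symmetry, in its conjugate. For $|\arg z|\ge3\pi/4$, (2.8) follows from (2.7) after enlarging $c_2$. ∎

## 3. Asymptotic Analysis

### 3.1. From the Cattaneo Equation to the Heat Equation

The first step is an observability inequality whose constant is almost that of the heat equation.

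**Lemma 3.1.** *For every $K'>0$ there is $C$ such that, for small $\tau$ and all adjoint states,*

$$[P]\le C\|B^*P\|_{(0,T)}+e^{-K'/\sqrt\tau}|P|_0, \tag{3.1}$$

$$|\ell(P)|\le\big(\|w\|_{(0,T)}+C\sqrt\tau\big)\|B^*P\|_{(0,T)}+e^{-K'/\sqrt\tau}|P|_0. \tag{3.2}$$

*Proof.* Let $P$ be finite and let $\delta=M\sqrt\tau$, with $M\ge1$ to be chosen. For $r>0$ put

$$G(r,x)=\frac{e^{-(x-r)^2/(4\tau r)}}{\sqrt{4\pi\tau r}},\qquad \mathcal Kf(r)=\int_{\mathbb R}G(r,x)f(\delta+x)\,dx .$$

We have $\int_{\mathbb R}G\,dx=1$ and $\int_0^\infty G\,dr=\min(1,e^{x/\tau})$. By Schur's test, $\mathcal K$ is a contraction from $L^2(\mathbb R)$ to $L^2(0,\infty)$.

Furthermore, $\int G(r,x)e^{-sx}dx=e^{-r(s-\tau s^2)}$. We apply this to each mode, using its derivative in $s$ at a double root, and obtain

$$Q(r):=e^{-rA}P(\delta)=\mathcal KP(r).$$

Split $B^*P=f_1+f_2+f_3+f_4$ with

$$f_1=1_{(0,T)}B^*P,\quad f_2=1_{(T,\infty)}B^*e^{-\cdot S}a,\quad f_3=1_{(T,\infty)}B^*R,\quad f_4=1_{(-\infty,0)}B^*P .$$

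We write $\varepsilon$ for any quantity bounded by $C\tau^{-1}e^{-c\delta/\tau}|P|_0$ with $c$ independent of $M$.

Contractivity gives $\|\mathcal Kf_1\|_{(0,\infty)}\le\|B^*P\|_{(0,T)}$, and (2.2) gives $\|\mathcal Kf_3\|_{(0,\infty)}\le\varepsilon$. Since $G(r,-x)=e^{-x/\tau}G(r,x)$,

$$\mathcal Kf_4(r)=e^{-\delta/\tau}\int_\delta^\infty G(r,x)B^*\check P(x-\delta)\,dx .$$

As $|\check P|_0\le C\tau^{-1/2}|P|_0$, (2.2) yields $\|\mathcal Kf_4\|_{(0,\infty)}\le\varepsilon$. Finally, $\|f_2(t)\|\le C[P]$, so the Gaussian tail bound gives

$$\|\mathcal Kf_2(r)\|\le C[P]\exp\Big(-\frac{(T-\delta-r)_+^2}{4\tau T}\Big),\qquad 0<r<T. \tag{3.3}$$

Now $P(\delta)=e^{-\delta S}a+R(\delta)$, with $\|R(\delta)\|\le\varepsilon$ and $\delta S\le TA/4$. Therefore (H2) implies

$$[P]\le\|Q(T/4)\|+\varepsilon\le C\|B^*Q\|_{(0,T/4)}+\varepsilon\le C\|B^*P\|_{(0,T)}+Ce^{-c/\tau}[P]+\varepsilon .$$

We absorb the middle term and choose $M$ large. This proves (3.1).

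Next, $\|Q(T)-e^{-TA}a\|\le C\delta[P]+\varepsilon$. By (2.3) and (2.6),

$$|\ell(P)|\le|(w,B^*Q)_{(0,T)}|+C\delta[P]+\varepsilon .$$

Since $w$ is bounded on $(T/2,T)$, (3.3) gives $|(w,\mathcal Kf_2)_{(0,T)}|\le C\delta[P]$. Hence

$$|\ell(P)|\le\|w\|_{(0,T)}\|B^*P\|_{(0,T)}+C\delta[P]+\varepsilon,$$

and (3.2) follows from (3.1). ∎

Under (H3), Lemma 2.2 absorbs the last terms of (3.1) and (3.2) if $K'$ is large. Together with (2.3), this gives

$$[P]+\|B^*P\|_{(0,\infty)}\le C\|B^*P\|_{(0,T)},\qquad |\ell(P)|\le\big(\|w\|_{(0,T)}+C\sqrt\tau\big)\|B^*P\|_{(0,T)}. \tag{3.4}$$

### 3.2. From the Heat Equation to the Cattaneo Equation

The series $\phi$ is too singular to serve as a datum for the Cattaneo equation, so we filter it. Put

$$\Lambda_\tau=\{z:\operatorname{Re}z\ge\tau(\operatorname{Im}z)^2\},\qquad \zeta=\zeta(\xi)=i\xi-\tau\xi^2 .$$

The map $s\mapsto s-\tau s^2$ sends the strip $0\le\operatorname{Re}s\le1/\tau$ onto $\Lambda_\tau$. For real $\xi$ we have $-\zeta\in\partial\Lambda_\tau$ and $\zeta\in\mathcal O$.

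**Lemma 3.2.** *Let $m$ be bounded and continuous on $\Lambda_\tau$, holomorphic in its interior and real on the real axis. Suppose that $\hat g(i\xi)=m(-\zeta)\hat w(\zeta)$ defines a function $g\in L^2(\mathbb R;U)$, and that $m(A)\phi\in V^*$. Then the adjoint state with $P(0)=0$ and $\tau P'(0)=m(A)\phi$ satisfies*

$$B^*P(t)=g(t)-e^{-t/\tau}g(-t)\qquad(t>0). \tag{3.5}$$

*Under (H3), the condition $m(A)\phi\in V^*$ follows from the others.*

*Proof.* First replace $\phi$ by $e_k$, and $\hat w(z)$ by $B^*e_k/(z+\mu_k)$. The transform of $g-1_{(0,\infty)}B^*P$ is then $J(s)B^*e_k$, where

$$J(s)=\frac{m(-s-\tau s^2)-m(\mu_k)}{\mu_k+s+\tau s^2}.$$

This function is holomorphic in $-1/\tau<\operatorname{Re}s<0$, continuous up to the boundary and $O(|s|^{-2})$. It is invariant under $s\mapsto-1/\tau-s$. Shifting the line of integration shows that its inverse transform satisfies $j(t)=e^{-t/\tau}j(-t)$. Since $jB^*e_k=g$ on $t<0$, we obtain (3.5). By linearity, (3.5) holds for all finite series.

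For the multiplier $m(z)e^{-\eta z}$ with $\eta>0$, the bounds (2.5) and (2.7) allow us to pass from finite series to $\phi$. As $\eta\to0$, the corresponding functions $g$ converge in $L^2$ by dominated convergence. The data converge in $V^*$, either by hypothesis or by Lemma 2.2. Now (2.2) completes the proof. ∎

### 3.3. Convergence of the Optimal Controls and Optimal Costs

**Theorem 3.3.** *Let Assumption 1.1 hold and let $T,K>0$. Consider problem (1.3) either with (T3), or with (T1) or (T2) under the additional hypothesis (H3). There are $\tau_0,C>0$ such that, for all $\tau\le\tau_0$ and $\|y_0\|_V+\|y_1\|\le1$, the problem has a unique solution, and*

$$\|u_\tau^*-u^*\|_{(0,T)}\le C\tau^{1/4},\qquad \big|\|u_\tau^*\|_{(0,T)}^2-\|u^*\|_{(0,T)}^2\big|\le C\tau^{1/2}.$$

*Proof. Step 1: upper bound for the cost.* For (T1) and (T2), (2.4) and (3.4) give

$$\|v_\tau\|_{(0,T)}\le\|w\|_{(0,T)}+C\sqrt\tau. \tag{3.6}$$

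For (T3) we apply the Hahn–Banach theorem to (3.2) with $K'=2K$. This gives a function $v$ that obeys the bound (3.6) and satisfies $|\ell(P)+(v,B^*P)_{(0,T)}|\le e^{-2K/\sqrt\tau}|P|_0$ for all $P$. By (2.1),

$$\|y_\tau(T)+\tau y_\tau'(T)\|+\sqrt\tau\,\|y_\tau(T)\|_V\le2e^{-2K/\sqrt\tau},$$

which implies (T3) for small $\tau$. The feasible set is thus nonempty, closed and convex. Its unique element of minimal norm, again denoted by $v_\tau$ after time reversal, satisfies (3.6).

*Step 2: choice of the filter.* For $\operatorname{Re}z\ge0$ let

$$\psi(z)=\frac{\sqrt\tau\,z}{1+\sqrt{\tau z}},\qquad\text{so that}\qquad \frac1{\psi(z)}=\frac1{\sqrt\tau\,z}+\frac1{\sqrt z}. \tag{3.7}$$

Then $|\psi|$ lies between $\frac12\min(\sqrt\tau|z|,\sqrt{|z|})$ and $\min(\sqrt\tau|z|,\sqrt{|z|})$. Also $\operatorname{Re}(1/\psi)\ge(2|z|)^{-1/2}$. Therefore

$$\operatorname{Re}\psi(z)\ge\tfrac16\sqrt{|z|}\,\min(1,\tau|z|). \tag{3.8}$$

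We take $m=e^{-N\psi}$ with a fixed $N\ge6\max(c_1,c_2)$. Then $|m|\le1$ and $|m(z)-1|\le N\sqrt\tau|z|$.

By (3.8), $e^{c_1\sqrt\mu}m(\mu)\le1$ unless $\tau\mu\le6c_1/N$. For large $N$, (2.5) therefore gives

$$\|m(A)\phi\|\le Ce^{K/(2\sqrt\tau)}. \tag{3.9}$$

Since $|\operatorname{Re}\zeta|\le|\zeta|\min(1,\tau|\zeta|)$, the decay in (3.8) compensates the growth in (2.8):

$$\|\hat g(i\xi)\|\le C/(1+|\xi|)\qquad(\xi\in\mathbb R). \tag{3.10}$$

So Lemma 3.2 applies. Let $P$ be the resulting adjoint state and put $W=B^*P$.

*Step 3: comparison of $W$ and $w$.* Let $|\xi|\le\tau^{-1/2}$. The discs of radius $\mu_1/4$ centred on the segment from $i\xi$ to $\zeta$ lie in $\mathcal O$ and in a fixed vertical strip. By (2.8) and Cauchy's estimate, $\|\hat w(\zeta)-\hat w(i\xi)\|\le C\tau|\xi|$. For these $\xi$ we conclude

$$\|\hat g(i\xi)-\hat w(i\xi)\|\le C\sqrt\tau,\qquad \|\hat g(i\xi)\|^2\le\|\hat w(i\xi)\|^2+C\tau .$$

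For $|\xi|>\tau^{-1/2}$ we use (2.8) and (3.10). Plancherel's theorem gives

$$\|g-w\|_{\mathbb R}\le C\tau^{1/4},\qquad \|g\|_{\mathbb R}^2\le\|w\|_{(0,\infty)}^2+C\sqrt\tau .$$

By (2.8) on the line $\operatorname{Re}z=1/\tau$, we have $\|e^{-t/\tau}w\|_{(0,\infty)}\le C\sqrt\tau$. Thus $\|g\|_{(-\infty,0)}$ and $\|e^{-t/\tau}g\|_{(0,\infty)}$ are both $O(\tau^{1/4})$. Inserting this in (3.5), we find

$$\|W-w\|_{(0,\infty)}\le C\tau^{1/4},\qquad \|W\|_{(0,\infty)}^2\le\|w\|_{(0,\infty)}^2+C\sqrt\tau. \tag{3.11}$$

Here $a(P)=(1-2\tau S)^{-1}\Pi m(A)\phi$, so (2.5) gives $\|e^{-TA/2}(a(P)-\phi)\|\le C\sqrt\tau$. With (3.9) this also shows $[P]\le C$. From (2.3) and (2.6) we obtain

$$\|W-w\|_{(T,\infty)}\le C\sqrt\tau,\qquad \big|\ell(P)+\|w\|_{(0,T)}^2\big|\le C\sqrt\tau .$$

In particular, (3.11) implies $\|W\|_{(0,T)}^2\le\|w\|_{(0,T)}^2+C\sqrt\tau$.

*Step 4: conclusion.* Under each of the three terminal conditions, (2.1) and (3.9) give

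$$(v_\tau,W)_{(0,T)}=\langle y_\tau(T),m(A)\phi\rangle-\ell(P)\ge\|w\|_{(0,T)}^2-C\sqrt\tau .$$

Expanding the square, we arrive at

$$\|v_\tau-W\|_{(0,T)}^2\le\|v_\tau\|_{(0,T)}^2-\|w\|_{(0,T)}^2+C\sqrt\tau .$$

Together with (3.6), this proves the estimate for the costs and the bound $\|v_\tau-W\|_{(0,T)}\le C\tau^{1/4}$. The estimate for the controls now follows from (3.11). ∎

## 4. Sharpness of the Rates

The results of this section are proved in Appendix B. The data are now fixed, and constants may depend on them.

### 4.1. Exact Asymptotics for Scalar Controls

Let $\kappa$ be as in (2.9), and put

$$c_*=\frac2\pi\int_0^\infty\Big(\frac1{x^2}-\frac\pi{\cos\big(\frac\pi2\sqrt{1-4x^2}\big)}\Big)dx\approx1.09 .$$

**Theorem 4.1.** *Let $U=\mathbb R$, let (H1)–(H3) hold, and suppose $\sqrt{\mu_k}/k\to\pi/L$ for some $L>0$. Then the following holds as $\tau\to0$.*

*(a) For (T1),*

$$\|u_\tau^*-u^*\|_{(0,T)}^2=\frac{\Gamma(1/3)}\pi\Big(\frac{L^2}2\Big)^{1/3}\kappa^2\tau^{2/3}+o(\tau^{2/3}),\qquad \|u_\tau^*\|_{(0,T)}^2=\|u^*\|_{(0,T)}^2+O(\tau).$$

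*(b) For (T2),*

$$\|u_\tau^*-u^*\|_{(0,T)}^2=c_*L\kappa^2\sqrt\tau+o(\sqrt\tau),\qquad \|u_\tau^*\|_{(0,T)}^2=\|u^*\|_{(0,T)}^2-c_*L\kappa^2\sqrt\tau+o(\sqrt\tau).$$

*Moreover, $\kappa\ne0$ for all $y_0$ outside a closed hyperplane of $V$.*

**Remark 4.2.** The theorem covers a rod of length $L$ that is controlled from one end or by a source as in Remark 1.2. It also covers radial data in a ball of radius $L$, in any dimension, with control on the whole boundary. There the optimal controls are constant in space, by uniqueness. So both exponents in Theorem 3.3 are optimal in every dimension. The quantity $L\sqrt\tau$ in (b) is the time a thermal wave needs to travel the distance $L$.

### 4.2. Distributed Control

**Theorem 4.3.** *Consider distributed control with $\Omega=(0,\pi)$ and $\omega=(\alpha,\pi)$, where $0<\alpha<\pi$, and terminal condition (T2). For every $T>0$ there are data $(y_0,0)$ such that $\|u_\tau^*-u^*\|_{(0,T)}\ge c\tau^{1/4}$ for all small $\tau$.*

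The substitution $y\mapsto|x|y$ for radial functions carries this over to a three-dimensional ball controlled from an outer shell.

### 4.3. Two Actuators

Theorem 4.1(a) suggests that the exponent for (T1) might always be $1/3$. It is not. Consider

$$\tau y_{tt}+y_t-y_{xx}=\chi(x)u_2(t),\qquad y(t,0)=u_1(t),\quad y(t,\pi)=0,\qquad \chi(x)=\frac2\pi\sum_{k\ge1}\frac{\sin kx}{k^2}. \tag{4.1}$$

With $H=H^{-1}(0,\pi)$ and $U=\mathbb R^2$ we have $\mu_k=k^2$ and $B^*e_k=\sqrt{2/\pi}\,(1,k^{-3})$. Hence (H1)–(H3) hold.

**Theorem 4.4.** *Consider (4.1) with terminal condition (T1) and any $T>0$. If $y_0$ lies outside a certain closed hyperplane of $V$, then $\|u_\tau^*-u^*\|_{(0,T)}\ge c\tau^{1/4}$ for all small $\tau$.*

## 5. Conclusion and Outlook

We have quantified the passage from the Cattaneo equation to the heat equation for minimal-norm null controls. Under (H1)–(H3), the optimal general rate is $\tau^{1/4}$ for either exact terminal condition. With an exponentially small tolerance, this rate needs no geometric condition. In the scalar setting of Theorem 4.1, bringing the system to rest improves the rate to $\tau^{1/3}$ and makes the costs converge linearly.

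Our lower bounds concern one-dimensional or radial configurations. We have not determined the exact exponent for a general control region. For (T1) with $B=1_\omega$ we prove only the upper bound. Pointwise control constraints and the nonlinear radiative models mentioned in [3] would also require further ideas.

## Appendix A. Proofs of Section 2

### A.1. Proof of Lemma 2.1

The definition of $a$ gives $\|a\|\le C|P|_0$, and hence $|R|_0\le C|P|_0$. If $\tau\mu_k\le1/8$, the $k$-th component of $R$ is a multiple of $e^{-(1/\tau-s_k)t}$, and $s_k\le1/(4\tau)$.

If $\tau\mu_k>1/8$, let $x$ be the $k$-th component, and put $E=x^2+\tau x'^2/\mu_k$ and $F=xx'/\mu_k$. Then $|F|\le\sqrt2E$, $E'=-2x'^2/\mu_k$, and

$$F'=\frac{x'^2}{\mu_k}-\frac{x^2}\tau-\frac{xx'}{\tau\mu_k}\le\frac{5x'^2}{\mu_k}-\frac{x^2}{2\tau}.$$

So $(E+F/5)'\le-E/(10\tau)$. This proves the first bound in (2.2). It also shows $|P|_t\le Ce^{-ct}|P|_0$ for $t\ge0$.

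The function $\varphi(\sigma)=P(t+\sqrt\tau\sigma)$ solves $\varphi''+A\varphi=-P'$, and $\|P'\|_{V^*}\le\tau^{-1/2}|P|_t$ for $\sigma\ge0$. Duhamel's formula and (H1) give

$$\|B^*P\|^2_{(t,t+\sqrt\tau)}\le C\tau^{-1/2}|P|_t^2 .$$

Summing over $t=n\sqrt\tau$ proves the second bound in (2.2).

By (2.2), $R$ contributes at most $C\tau^{-1/2}e^{-cT/\tau}|P|_0$ to the left-hand side of (2.3). We take $c_0=cT/2$. For the slow part, the inequality $|e^{-ts_k}-e^{-t\mu_k}|\le4t\tau\mu_k^2e^{-t\mu_k}$ gives

$$\|(e^{-tS}-e^{-tA})a\|_V+\tau\|Se^{-tS}a\|\le C\tau e^{-ct}\|e^{-TA/2}a\|\qquad(t\ge T).$$

This proves (2.3). ∎

### A.2. Proof of Lemma 2.2

Let $\nu=1/(2\sqrt\tau)$ and $\tilde\varphi(\sigma)=e^{\nu\sigma}P(\sqrt\tau(\sigma+L_0))$. Then $\tilde\varphi''+(A-\nu^2)\tilde\varphi=0$. We use the classical transformation kernel

$$k(\sigma,r)=\tfrac12(\partial_\sigma-\partial_r)J_0\big(\nu\sqrt{\sigma^2-r^2}\big),$$

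where $J_0$ is the Bessel function. It satisfies $k_{\sigma\sigma}-k_{rr}+\nu^2k=0$, with $k(\sigma,\sigma)=-\nu^2\sigma/2$ and $k(\sigma,-\sigma)=0$. Differentiation shows that

$$\varphi(\sigma)=\tilde\varphi(\sigma)+\int_{-\sigma}^\sigma k(\sigma,r)\tilde\varphi(r)\,dr$$

solves $\varphi''+A\varphi=0$ and has the same Cauchy data at $0$ as $\tilde\varphi$.

Since $|k|\le C\nu^2$ for $|r|\le|\sigma|\le L_0$, (H3) gives $|P|_{L_0\sqrt\tau}\le e^{C/\sqrt\tau}\|B^*P\|_{(0,2L_0\sqrt\tau)}$. The energy identity gives $|P|_0\le e^{t/\tau}|P|_t$ for $t\ge0$, and the lemma follows. ∎

## Appendix B. Proofs of Section 4

We use the following observation twice. Let $\hat f$ be holomorphic in $0<\operatorname{Re}s<1/\tau$, continuous up to the boundary and $O(1/|s|)$. By the Paley–Wiener theorem, it is the Laplace transform of a function $f$ with $f$ and $e^{-t/\tau}f$ in $L^2(\mathbb R)$. If $P(0)=0$, then $\check P=-P$, and therefore

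$$\Big|\int_{-\infty}^0(f,B^*P)\,dt\Big|\le\|e^{-t/\tau}f\|_{\mathbb R}\,\|B^*P\|_{(0,\infty)}. \tag{B.1}$$

### B.1. Proof of Theorem 4.1

*Step 1: the heat control.* Put $b_k=B^*e_k$. By (H1) and (H3), the eigenvalues are simple and $c\le|b_k|\le C$. The Laplace transform identifies $\mathcal E$ with $\mathcal H^2\ominus\beta_0\mathcal H^2$, where

$$\beta_0(s)=\prod_k\frac{\mu_k-s}{\mu_k+s}=\frac1{\beta_0(-s)}.$$

The residue of $\hat w$ at $-\mu_k$ is $b_k\phi_k$, and the same formula holds for every element of $\mathcal E$. Applying (2.5) to the element $\beta_0(s)/(s-\mu_k)$ gives $|\beta_0'(\mu_k)|^{-1}\le Ce^{C\sqrt{\mu_k}}$. By (2.6), $|\hat w(\mu_k)|\le Ce^{-T\mu_k}$. An element of $\mathcal H^2\ominus\beta_0\mathcal H^2$ is determined by its values at the $\mu_k$, so

$$\hat w=\beta_0D,\qquad D(s)=\sum_k\frac{d_k}{s-\mu_k},\qquad d_k=\frac{\hat w(\mu_k)}{\beta_0'(\mu_k)}=O(e^{-3T\mu_k/4}).$$

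Consequently $b_k\phi_k=-D(-\mu_k)/\beta_0'(\mu_k)$ and $|\kappa|=|\sum d_k|$. The map $y_0\mapsto\sum d_k$ is a bounded linear functional. It is nonzero, by Remark 2.3 applied to $\beta_0(s)/(s-\mu_1)$. This proves the last assertion of the theorem.

We write $\sum'$ for sums over $\tau\mu_k\le1/8$ and put $D_\tau(s)=\sum'd_k/(s-s_k)$. Then $\|D_\tau-D\|_{L^2(i\mathbb R)}\le C\tau$.

*Step 2: a criterion for near-optimality.* Let $\epsilon\in[\tau,1]$, $P^\circ\in\mathcal P$, $W=B^*P^\circ$ and $a^\circ=a(P^\circ)$. Suppose that

$$\|W\|_{(0,\infty)}\le C,\qquad \|e^{-TA/2}(a^\circ-\phi)\|\le C\epsilon. \tag{B.2}$$

Suppose also that there are numbers $\lambda_k$ with $|\lambda_k-1|\le C\epsilon e^{C\sqrt{\mu_k}}$ such that, for all finite $P\in\mathcal P$,

$$(W,B^*P)_{(0,\infty)}={\sum}'\lambda_k\,a_k(P)\,b_k\,\hat w(\mu_k)+O(\epsilon)\|B^*P\|_{(0,T)}. \tag{B.3}$$

By (3.4), we may replace $\lambda_k$ by $1$, and the sum becomes $(w,B^*e^{-\cdot A}a(P))_{(0,\infty)}$. By (2.3), (3.4) and (B.2), the parts of the two scalar products over $(T,\infty)$ agree up to $O(\epsilon)\|B^*P\|_{(0,T)}$. Hence (2.3), (2.4) and (2.6) give

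$$|(W-v_\tau,B^*P)_{(0,T)}|\le C\epsilon\|B^*P\|_{(0,T)}\qquad(P\in\mathcal P).$$

Taking $P=P^\circ-P_\tau$, and using (2.3) for the tail, we obtain

$$\|v_\tau-W\|_{(0,T)}+\|W-w\|_{(T,\infty)}\le C\epsilon. \tag{B.4}$$

Put $F(a)=\|B^*e^{-\cdot A}a\|^2_{(T,\infty)}-2\langle y_0,e^{-TA}a\rangle$. This function is Lipschitz on bounded sets for the norm $\|e^{-TA/2}a\|$. By (2.6), $\|w\|^2_{(0,T)}=F(\phi)-\|w\|_{(0,\infty)}^2$. On $(0,T)$ we have $\|v_\tau\|^2=\|v_\tau-W\|^2-2\ell(P^\circ)-\|W\|^2$. With (2.3), this yields

$$\|v_\tau\|_{(0,T)}^2-\|w\|_{(0,T)}^2=F(a^\circ)-F(\phi)+\|w\|_{(0,\infty)}^2-\|W\|_{(0,\infty)}^2+O(\epsilon^2+\tau). \tag{B.5}$$

*Step 3: condition (T1).* Consider the Blaschke product

$$\beta(s)=\prod_k\frac{\mu_k-s+\tau s^2}{\mu_k+s+\tau s^2}.$$

The space $B^*\mathcal P$ is closed in $L^2(0,\infty)$. It is spanned by the functions $e^{-\sigma t}$ with $\beta(\sigma)=0$, together with $te^{-\sigma t}$ at a double zero. Its transform is therefore $\mathcal H^2\ominus\beta\mathcal H^2$. So $\hat W=\beta D_\tau$ defines an element $W=B^*P^\circ$.

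Evaluating $\hat W$ at the zeros of $\beta$ gives (B.3) without error term, with

$$\lambda_k=\frac{\beta'(s_k)}{\beta_0'(\mu_k)}=(1-2\tau s_k)\prod_j\frac{\mu_j+\mu_k}{\mu_j+\mu_k+2\tau s_k^2}.$$

Since $\sum_j(\mu_j+\mu_k)^{-1}\le C\mu_k^{-1/2}$, we have $|\log\lambda_k|\le C\tau\mu_k^{3/2}$. Hence $|\lambda_k^{\pm1}-1|\le C\tau e^{C\sqrt{\mu_k}}$.

Taking residues at $-s_k$ in

$$\hat W(s)=B^*(\tau s^2+s+A)^{-1}\big((1+\tau s)P^\circ(0)+\tau(P^\circ)'(0)\big)$$

gives $b_ka_k^\circ=-D_\tau(-s_k)/\beta'(s_k)$. Comparing with Step 1, we get $|a_k^\circ-\phi_k|\le C\tau e^{C\sqrt{\mu_k}}$. For $\tau\mu_k>1/8$ the same bound follows from (2.5). So Step 2 applies with $\epsilon=\tau$.

As $|\beta|=|\beta_0|=1$ on $i\mathbb R$, the norms of $W$ and $w$ on $(0,\infty)$ differ by $O(\tau)$. Thus (B.5) proves the statement on the costs. By (B.4),

$$\|v_\tau-w\|_{(0,T)}=\Big(\frac1\pi\int_0^\infty|e^{-i\vartheta(\xi)}-1|^2|D(i\xi)|^2d\xi\Big)^{1/2}+O(\tau),$$

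where $e^{-i\vartheta(\xi)}=\beta(i\xi)/\beta_0(i\xi)$, that is,

$$\vartheta(\xi)=2\int_0^{\tau\xi^2}\sum_k\frac\xi{(\mu_k-\eta)^2+\xi^2}\,d\eta .$$

For $\tau\xi\le1/2$, setting $\eta=0$ changes each summand by a factor $1+O(\tau\xi)$. The sum $\sum_k\xi/(\mu_k^2+\xi^2)$ is at most $C\xi^{-1/2}$, and it is asymptotic to $L/(2\sqrt{2\xi})$ as $\xi\to\infty$. Hence

$$|e^{-i\vartheta(\xi)}-1|\le C\min(1,\tau\xi^{3/2}),\qquad \vartheta(\tau^{-2/3}x)\to Lx^{3/2}/\sqrt2 .$$

Dominated convergence now gives

$$\tau^{-2/3}\|v_\tau-w\|_{(0,T)}^2\to\frac{2\kappa^2}\pi\int_0^\infty\frac{1-\cos(Lx^{3/2}/\sqrt2)}{x^2}\,dx=\frac{\Gamma(1/3)}\pi\Big(\frac{L^2}2\Big)^{1/3}\kappa^2 .$$

*Step 4: the filter for (T2).* Define

$$\Psi(z)=\frac{\cos\big(\frac\pi2\sqrt{1-4\tau z}\big)}{\pi\tau}=z\prod_{n\ge1}\Big(1+\frac{\tau z}{n(n+1)}\Big),\qquad \tilde\beta(z)=\prod_j\frac{\Psi(\mu_j)-\Psi(z)}{\Psi(\mu_j)+\Psi(z)}.$$

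Since $\Psi(s-\tau s^2)=\sin(\pi\tau s)/(\pi\tau)$, the function $\Psi$ maps the interior of $\Lambda_\tau$ conformally onto the right half-plane. So $\tilde\beta$ is the Blaschke product of $\Lambda_\tau$ with zeros $\mu_j$. By Riesz factorization, $m=\beta_0/\tilde\beta$ is holomorphic there and $|m|\le1$.

For $0<\mu\le1/(8\tau)$ we have $-\log m(\mu)=\sum_jt_j$, where

$$t_j=\int_{x_j}^{x_j'}\frac{dx}{\sinh x},\qquad x_j=\Big|\log\frac{\mu_j}\mu\Big|,\quad x_j'=\Big|\log\frac{\Psi(\mu_j)}{\Psi(\mu)}\Big|,$$

with the limiting value if $\mu=\mu_j$. The product formula for $\Psi$ gives $0\le x_j'-x_j\le\tau|\mu_j-\mu|$. As $\sinh x_j=|\mu_j^2-\mu^2|/(2\mu\mu_j)$, we get $0\le t_j\le2\tau\mu$. If $\tau\mu_j\ge1$, we also have $t_j\le\log\frac{\mu_j+\mu}{\mu_j-\mu}\le3\mu/\mu_j$.

For fixed $\mu$ and $\tau\mu_j\to x^2>0$, the quotient $t_j/(2\tau\mu)$ tends to the integrand in the definition of $c_*$. That integrand is positive, by the product formula. Summing over $j$ with dominated convergence, we find

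$$0\le-\log m(\mu)\le C\sqrt\tau\,\mu,\qquad -\tau^{-1/2}\log m(\mu)\to c_*L\mu\quad\text{for fixed }\mu. \tag{B.6}$$

*Step 5: condition (T2).* Now put $\beta(s)=\tilde\beta(s-\tau s^2)$. Then $\beta(-s)=1/\beta(s)$. Moreover, $|\beta|\le1$ on the strip $0\le\operatorname{Re}s\le1/\tau$, with equality on its boundary.

For the filter of Step 4 we obtain $\hat g(i\xi)=\beta(i\xi)D(\zeta)$, which is square integrable. Lemma 3.2 provides $P^\circ\in\mathcal P$ with $W(t)=g(t)-e^{-t/\tau}g(-t)$. With $\delta=c_*L\sqrt\tau$, (B.6) and (2.5) give

$$\|e^{-TA/2}(a^\circ-e^{-\delta A}\phi)\|=o(\sqrt\tau). \tag{B.7}$$

So (B.2) holds with $\epsilon=\sqrt\tau$.

To verify (B.3), let $\hat f=\beta D_\tau$. This function is holomorphic in the strip, and its values on $\operatorname{Re}s=1/\tau$ give $\|e^{-t/\tau}f\|_{\mathbb R}\le C\sqrt\tau$. A termwise comparison shows $|D(\zeta)-D(i\xi)|\le C\tau/|1+i\tau\xi|$. Therefore

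$$\|g-f\|_{\mathbb R}\le C\sqrt\tau,\qquad \|g\|_{\mathbb R}^2=\|w\|_{(0,\infty)}^2+O(\tau|\log\tau|).$$

It follows that $\|g\|_{(-\infty,0)}$ and $\|e^{-t/\tau}g\|_{(0,\infty)}$ are $O(\sqrt\tau)$. Hence

$$\|W-f\|_{(0,\infty)}\le C\sqrt\tau,\qquad \|W\|_{(0,\infty)}^2=\|w\|_{(0,\infty)}^2+o(\sqrt\tau). \tag{B.8}$$

By (B.1) and (3.4), we may replace the left-hand side of (B.3) by $\int_{\mathbb R}fB^*P\,dt$. Evaluating $\hat f$ at the zeros of $\beta$ gives (B.3) with $\lambda_k=(1-2\tau s_k)/m(\mu_k)$. The required bound on $\lambda_k$ follows from (B.6).

The derivative of $h\mapsto F(e^{-hA}\phi)$ at $h=0$ is $-\kappa^2$. So (B.5), (B.7) and (B.8) give

$$\|v_\tau\|_{(0,T)}^2=\|w\|_{(0,T)}^2-\kappa^2\delta+o(\sqrt\tau).$$

Finally, let $\tilde v_\tau$ be the optimal control for (T1). It is feasible for (T2), so on $(0,T)$ we have $\|\tilde v_\tau-v_\tau\|^2=\|\tilde v_\tau\|^2-\|v_\tau\|^2$. By part (a), this equals $\kappa^2\delta+o(\sqrt\tau)$, while $\|\tilde v_\tau-w\|=O(\tau^{1/3})$. This proves (b). ∎

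### B.2. Proof of Theorem 4.3

We construct a function that is almost orthogonal to $B^*\mathcal P$ but not to $w$. For $\operatorname{Re}z\ge0$ put $r=\sqrt z$. We write $f\cdot g=\int_\omega fg\,dx$, without complex conjugation.

*Step 1: two auxiliary functions.* The function

$$Y(z,x)=\begin{cases}\sin rx,&x\le\alpha,\\(\sin r\alpha-\cos r\alpha)e^{-r(x-\alpha)}+\cos r(2\alpha-x),&x\ge\alpha,\end{cases}$$

is $C^1$ in $x$. Let $\chi$ be a smooth cutoff that equals $1$ near $[0,\alpha]$ and is supported in $x<\min(\pi,2\alpha)$. Put

$$X(z)=\frac{e^{-\alpha r}}{(1+r)^{3/2}}(A-z)(\chi Y(z)),\qquad Z(z)=\sqrt{2(1+r)}\,e^{\alpha r}\,\frac{\sin r(\pi-x)}{\sin\pi r}.$$

The function $X(z)$ vanishes on $(0,\alpha)$, and we regard $X$ and $Z$ as $U$-valued. Self-adjointness and Green's formula give

$$X(\mu_k)\cdot e_k=0,\qquad X(z)\cdot Z(z)=\frac{\sqrt2\,r}{1+r}.$$

On $\omega$ we have

$$(A-z)(\chi Y)=2r^2(\cos r\alpha-\sin r\alpha)\,\chi e^{-r(x-\alpha)}-2\chi'Y_x-\chi''Y .$$

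This gives

$$\|X(z)\|\le Ce^{-\alpha(\operatorname{Re}r-|\operatorname{Im}r|)}\le C\exp\big(-\alpha\operatorname{Re}z/\sqrt{2|z|}\big). \tag{B.9}$$

For $r=\sqrt{i\xi}$ and large $|\xi|$, the explicit formulas show that $X(i\xi)$ and $Z(-i\xi)$ both equal $\sqrt{2\bar r}\,e^{\alpha\bar r-rx}+O(1/|r|)$ in $U$. Hence

$$\|X(i\xi)-Z(-i\xi)\|\le C(1+|\xi|)^{-1/2}\qquad(\xi\in\mathbb R). \tag{B.10}$$

*Step 2: choice of the data.* Let $\lambda=j^2$ with $j\in\mathbb N$ large, and put

$$\tilde X(z)=X(z)+\frac{2\lambda}{z+\lambda}\,\frac{e^{-\alpha j}}{(1+j)^{3/2}}\,(A-z)\big(\sin jx-\chi Y(\lambda)\big).$$

The function in the last bracket lies in $D(A)$ and vanishes on $(0,\alpha)$. So $\tilde X$ is $U$-valued, $\tilde X(\mu_k)\cdot e_k=0$ and $\tilde X\cdot Z=X\cdot Z$. Moreover, $\tilde X$ is bounded uniformly in $j$, and $\tilde X(\lambda)=0$.

Let $w$ be the orthogonal projection onto $\mathcal E$, in $L^2(0,\infty;U)$, of the function with transform $\tilde X(z)/(z-\lambda)$. Then $\|w\|^2_{(0,\infty)}\le C/\lambda$. Projection preserves the moments, so all moments of $w$ except the $j$-th vanish. By Remark 2.3, $w$ is an optimal control. Its autocorrelation is $\|w\|_{(0,\infty)}^2e^{-\lambda h}$, and therefore

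$$\|\hat w(i\xi)\|^2\le C/(\lambda^2+\xi^2),\quad\text{with }C\text{ independent of }j. \tag{B.11}$$

In the right half-plane, $Z\cdot\hat w$ has a single pole, at $\lambda$, with residue $\nu_j=\sqrt2\,j/(1+j)$. The function $Z\cdot\hat w-\nu_j/(z-\lambda)$ is $O(e^{C\sqrt{|z|}})$ there and $O(1/|z|)$ on the imaginary axis. By the Phragmén–Lindelöf principle it belongs to $\mathcal H^2$.

Define $\gamma\in L^2(\mathbb R)$ by $\hat\gamma(i\xi)=X(i\xi)\cdot\hat w(-i\xi)$. For every $\sigma>0$, the function with transform $X(z)/(z+\sigma)$ is orthogonal to $\mathcal E$. This shows that $\gamma=0$ on $t<0$.

Now split $X(i\xi)$ into $Z(-i\xi)$ and the remainder in (B.10). For $t>0$ this gives $\gamma(t)=-\nu_je^{-\lambda t}+\gamma_1(t)$, where $\|\hat\gamma_1\|_{L^1(i\mathbb R)}\le C/j$ by (B.11). So $\gamma$ is bounded, and for large $j$ the limit $\gamma(0+)$ exists and is nonzero. We fix such a $j$ and normalize the data.

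*Step 3: the test function.* On $\Lambda_\tau$, the function $\psi$ from (3.7) satisfies

$$|\psi|^2\le\min(\tau|z|^2,|z|)\le\min(2\operatorname{Re}z,\sqrt\tau|z|^{3/2}).$$

Hence $\operatorname{Re}\psi=|\psi|^2\operatorname{Re}(1/\psi)\le3\operatorname{Re}z/\sqrt{|z|}$. With $\nu=\alpha/5$, (B.9) shows that $e^{\nu\psi}X$ is bounded on $\Lambda_\tau$, uniformly in $\tau$. Define

$$\hat h(s)=\frac{\tau s}{(1+\sqrt\tau s)^3}\,(e^{\nu\psi}X)(s-\tau s^2),\qquad 0\le\operatorname{Re}s\le1/\tau .$$

Then $\|h\|_{\mathbb R}\le C\tau^{1/4}$ and $\|e^{-t/\tau}h\|_{\mathbb R}\le C\tau$. The function $\hat h\cdot e_k$ vanishes, with multiplicity, at the roots of $s-\tau s^2=\mu_k$. So $\int_{\mathbb R}(h,B^*P)\,dt=0$ for finite $P$. By (B.1) and (3.4),

$$|(h,B^*P_\tau)_{(0,\infty)}|\le C\tau .$$

For $s=ix/\sqrt\tau$ with fixed $x\ne0$, we have $\psi(s-\tau s^2)\to ix$. Also $\|X(s-\tau s^2)-X(s)\|\to0$, because $r$ changes by $O(\tau^{1/4})$. Let $\theta(t)=\frac12t^2e^{-t}$ for $t>0$, so that $\theta'$ has transform $s/(1+s)^3$. Plancherel's theorem, (B.11) and dominated convergence give

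$$\tau^{-1/2}(h,w)_{(0,\infty)}=\int_0^\nu\theta'(\nu-t)\,\gamma(\sqrt\tau\,t)\,dt+o(1)\to\theta(\nu)\gamma(0+)\ne0 .$$

Consequently $\|B^*P_\tau-w\|_{(0,\infty)}\ge c\tau^{1/4}$.

*Step 4: the tail is smaller.* For $y_1=0$, both optimal costs are quadratic forms in $y_0$. We polarize the cost estimate of Theorem 3.3 and use (2.3), (2.4) and (2.6). This shows that $q=e^{-TA}(a(P_\tau)-\phi)$ satisfies $\|q\|_{V^*}\le C\sqrt\tau$. By (3.4) and (2.5), $\|Aq\|\le C$. Interpolation gives $\|q\|\le C\tau^{1/3}$.

By (2.3), $\|B^*P_\tau-w\|_{(T,\infty)}\le C\tau^{1/3}$. The lower bound of Step 3 therefore holds on $(0,T)$. ∎

### B.3. Proof of Theorem 4.4

*Step 1: the heat control.* Every $f=(f_1,f_2)\in\mathcal E$ satisfies

$$f_2(t)=\frac1{\Gamma(3/2)}\int_0^\infty h^{1/2}f_1(t+h)\,dh .$$

This holds for each mode and extends to $\mathcal E$ by (2.5). Thus $f_2$ is bounded and continuous on $[0,\infty)$, and $f\mapsto f_2(0)$ is a nonzero bounded functional on $\mathcal E$.

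By (2.6), only the zero element of $\mathcal E$ is orthogonal on $(0,T)$ to all optimal controls. These are therefore dense in $\mathcal E$. So $w_2(0)\ne0$ for $y_0$ outside a closed hyperplane, and we fix such data. Then $s\hat w_2(s)\to w_2(0)$ as $s\to+\infty$.

*Step 2: smallness near $s=1/\tau$.* Write $v_\tau=(v_1,v_2)$. For $|\eta|<1/2$ put

$$s(\eta)=\frac{1+\sqrt{1-4\eta^2}}{2\tau},\qquad F(\eta)=\tau^{-3/2}\eta^3\,\hat v_1(s(\eta))+\hat v_2(s(\eta)).$$

The function $F$ is holomorphic and $|F|\le C\tau^{-3/2}$. Let $n=\lfloor1/(10\sqrt\tau)\rfloor$. For $1\le k\le n$, the function $e^{-s(k\sqrt\tau)t}e_k$ is an adjoint state, so (2.4) gives

$$|F(k\sqrt\tau)|\le C\tau^{-3/2}e^{-T/(2\tau)}.$$

We interpolate $F$ at these $n$ points. On $|\eta|\le1/10$, each Lagrange basis polynomial is bounded by $\tau^{-n/2}$, so the interpolant is $O(e^{-c/\tau})$. Hermite's formula on the circle of radius $2/5$ bounds the remainder by $C\tau^{-3/2}(2/3)^n$. Hence $|F|\le e^{-c/\sqrt\tau}$ on $|\eta|\le1/10$. The even part of $F$ is $\hat v_2(s(\eta))$, and therefore

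$$|\hat v_2(s)|\le e^{-c/\sqrt\tau}\qquad\text{for }|\tau s-1|\le1/200. \tag{B.12}$$

*Step 3: propagation of smallness.* Let $\sigma=\tau^{-1/2}$. For $\operatorname{Re}s\ge\sigma$,

$$|\hat v_2(s)-\hat w_2(s)|\le\tau^{1/4}\|v_\tau-w\|_{(0,T)}+Ce^{-T\sigma}. \tag{B.13}$$

By Theorem 3.3 and (2.8), $|\hat v_2|\le C_1\sqrt\tau$ on this half-plane.

The function $b(s)=(s-1/\tau)/(s+1/\tau-2\sigma)$ has modulus $1$ on $\operatorname{Re}s=\sigma$, and modulus at least $c$ on the boundary of the disc in (B.12). The maximum principle in the half-plane minus this disc gives

$$|\hat v_2(s)|\le C_1\sqrt\tau\,|b(s)|^{c'/\sqrt\tau}$$

for some $c'>0$. At $s=(M+1)\sigma$ with $M$ fixed, we have $|b(s)|\le e^{-2M\sqrt\tau}$. So at this point

$$|\hat v_2(s)|\le C_1e^{-2c'M}\sqrt\tau,\qquad |\hat w_2(s)|=\Big(\frac{|w_2(0)|}{M+1}+o(1)\Big)\sqrt\tau .$$

For large fixed $M$, the left-hand side of (B.13) is thus at least $c\sqrt\tau$. This gives $\|v_\tau-w\|_{(0,T)}\ge c\tau^{1/4}$. ∎
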